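# Ideal Orderings for Intent-Aware Average Precision

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which ordering of search results is best under MAP-IA, the intent-aware average precision of Agrawal, Gollapudi, Halverson, and Ieong, and how well such an ordering can be found. Although the metric was designed to reward diversity, we show that when each document belongs to at most one category, no ideal ordering interleaves categories. When each document belongs to at most $r$ categories, for fixed $r$, we give a polynomial-time algorithm with approximation ratio $1/r-\varepsilon$. For $r=1$ this is an approximation scheme. The guarantee holds for complete orderings, and at every rank cutoff if the denominators of average precision do not depend on the results shown. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, we prove that the ratio is optimal: for every $r\ge2$, no polynomial-time algorithm finds an ordering with ratio $1/r+\varepsilon$.

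**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms:** Algorithms, Theory

**Keywords:** Result diversification, average precision, ideal ordering, approximation

## 1. INTRODUCTION

A short query often has several readings. A user who types **Mercury** may want the planet, the element, or the singer, and a search engine that cannot tell which must serve all three with one list. Agrawal *et al* [3] proposed to judge such a list by computing a classical metric for each category of intent and averaging over the distribution of intents. Applied to average precision, this gives MAP-IA.

The ordering that a metric scores highest shows what the metric rewards, and it sets the scale for all other scores. For NDCG-IA, Agrawal *et al* remark that they could determine the top score only by exhaustive search. Sorting in fact suffices there, because the gain of a document does not depend on the documents above it. Under MAP-IA, a document gains from every earlier document of its own category. We ask what the ideal ordering under MAP-IA looks like, and how close an efficient algorithm can come to it.

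The answer is governed by the quantity that separates the easy case from the hard case in [3], namely the largest number $r$ of categories to which a document belongs. For $r=1$, we show that every ideal ordering presents each category as one unbroken block. Any list that leaves a category and later returns to it can be strictly improved by moving a single document.

For every fixed $r$, we give a polynomial-time $(1/r-\varepsilon)$-approximation. It applies to complete orderings, and to every cutoff when the denominators of average precision are fixed in advance. For $r\ge 2$ we prove a matching hardness result, assuming the Small-Set Expansion Hypothesis and P ≠ NP. For complete orderings, the optimal ratio can be reached by planning the list from the probabilities and sizes of the categories alone. Under the same assumptions, therefore, knowing how the categories overlap does not improve the worst-case ratio of an efficient algorithm.

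## 2. RELATED WORK

Agrawal *et al* [3] introduce the intent-aware metrics together with a greedy algorithm, IA-SELECT. That algorithm targets a different objective, the probability that a user finds some useful result. It is optimal for single-category documents and is a $(1-1/e)$-approximation in general. They do not consider optimizing MAP-IA itself.

Chapelle *et al* [6] argue that earlier intent-aware metrics need not reward diversity, and advocate ERR-IA instead. Our block theorem sharpens this criticism for MAP-IA, since it constrains every optimum of every single-category instance.

Carterette [5] studies the NP-hardness of ideal orderings for several novelty metrics. Abboud *et al* [1] give an approximation scheme for a discounted coverage objective. Liu, Chen, and Yan [11] compute exact ideal orderings for novelty metrics, including ERR-IA, when each document serves one intent. The metrics in [11] have diminishing returns within an intent. Average precision has increasing returns, so their reduction to sorting does not apply.

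Maximizing MAP-IA is the same as maximizing expected average precision under a distribution of relevant sets. Ramaswamy, Agarwal, and Tewari [14] write this as a quadratic assignment problem, using the expansion over pairs that we use below. A recent preprint [15] gives a hardness reduction for exact maximization. We are not aware of an earlier approximation guarantee in terms of the number of categories per document, even when that number is one.

Gamzu and Segev [8] give an approximation scheme for airplane refueling, a scheduling problem that resembles the ordering of our blocks. We borrow from that setting the geometric division of positions and the enumeration of large items, together with the shifting technique of Hochbaum and Maass [10]. In our problem, documents also interact in pairs and categories overlap.

Our hardness proof starts from the strong form of the Small-Set Expansion Hypothesis [12] due to Raghavendra, Steurer, and Tulsiani [13], which was applied to other ordering problems in [4, 13]. It also uses pipage rounding [2] and the familiar device of repeatedly extracting dense pieces, as in [7].

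## 3. IDEAL ORDERING PROBLEM

We first define the problem and establish the limit on its approximability. We then describe the optimum for single-category documents and give an algorithm that meets the limit. All proofs are in the Appendix.

### 3.1 Preliminaries

Fix a query, a set $D$ of $n$ documents, and $m$ categories with probabilities $p_c>0$. Document $d$ is relevant to the categories in $C(d)$. Let $R_c=\{d: c\in C(d)\}$, assumed nonempty, and let $r=\max_d|C(d)|$.

A *page* is a list of $k\le n$ distinct documents. It is a *complete ordering* if $k=n$. Suppose page $\sigma$ shows $n_c$ documents of $R_c$, at ranks $\pi_c(1)<\dots<\pi_c(n_c)$. Its MAP-IA score is

$$\mathrm{val}(\sigma)=\sum_c w_c\sum_{i=1}^{n_c}\frac{i}{\pi_c(i)},\qquad w_c=\frac{p_c}{Z_c}.\tag{1}$$

The usual denominators are $Z_c=|R_c|$ and $Z_c=\min(|R_c|,k)$. We call positive denominators *fixed* if, like these, they do not depend on the page. The formula in [3] uses $Z_c=n_c$, and we let an absent category contribute zero. For complete orderings all three conventions agree.

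### 3.2 Problem Formulation

Consider two equally likely categories, $a$ and $b$, with two documents each. Table 1 lists the complete orderings up to symmetry. Given equal positive quality values, IA-SELECT covers both categories in its first two results. MAP-IA prefers the one ordering that does not.

**Table 1: Scores of complete orderings**

| Ordering | AP for $a$ | AP for $b$ | MAP-IA |
|---|---|---|---|
| $a\,b\,a\,b$ | 5/6 | 1/2 | 16/24 |
| $a\,b\,b\,a$ | 3/4 | 7/12 | 16/24 |
| $a\,a\,b\,b$ | 1 | 5/12 | 17/24 |

> IDEAL($k$): Given $D$, the sets $C(d)$, the probabilities $p_c$, fixed denominators $Z_c$, and an integer $k$, find a page that maximizes (1).

We write OPT for the maximum. Scaling all the weights $w_c$ by a common factor does not change the problem.

Two other forms of the objective will be useful. A *pair* is a set $e$ of one or two documents, and its weight is $M_e=\sum_{c:\,e\subseteq R_c}w_c$. If the documents of $e$ are all shown, let $\sigma(e)$ be the largest of their ranks. Exactly $i$ pairs within $R_c$ end at rank $\pi_c(i)$, so

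$$\mathrm{val}(\sigma)=\sum_{e\text{ shown}}\frac{M_e}{\sigma(e)}.\tag{2}$$

Let $F(S)=\sum_{e\subseteq S}M_e$, and let $S_j$ be the set of the first $\min(j,k)$ documents. Since $1/t=\sum_{j\ge t}1/(j(j+1))$,

$$\mathrm{val}(\sigma)=\sum_{j\ge1}\frac{F(S_j)}{j(j+1)}.\tag{3}$$

### 3.3 Complexity

The *expansion* of a vertex set in a regular graph is the probability that a random step from a random vertex of the set leaves it. The Small-Set Expansion Hypothesis (SSEH) [12] states that for every $\eta>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish. In the first, some set containing a $\delta$ fraction of the vertices has expansion at most $\eta$. In the second, all such sets have expansion at least $1-\eta$.

**THEOREM 1.** *Assume SSEH and P ≠ NP. For all fixed $r\ge2$ and $\varepsilon>0$, no polynomial-time algorithm always finds a complete ordering of value at least $(1/r+\varepsilon)\mathrm{OPT}$ when each document belongs to exactly $r$ categories.*

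The factor $r$ has a simple origin. Listing one category at a time makes each document reinforce its neighbors in one category. Making it do so in all $r$ requires a small group of categories that share nearly all their documents, and finding such a group is an expansion problem.

Two obstacles stand between this idea and a proof. First, (3) adds up contributions from all scales of rank, while SSEH concerns sets of constant measure. We therefore replicate the hard instance at geometrically growing sizes. Second, a negative instance may contain tiny non-expanding sets, which a good ordering can exploit. We use the supposed algorithm to find and remove these sets until their union is large enough to decide the instance.

### 3.4 Contiguity

The behavior in Table 1 is general.

**THEOREM 2.** *Suppose $|C(d)|\le1$ for all $d$. If the documents of some category are not consecutive on a page, then moving one document within the page strictly increases its score. This holds at every cutoff, both for fixed denominators and for $Z_c=n_c$.*

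Thus every ideal page consists of blocks, one for each category shown. The effect is strongest when denominators are fixed and every category has at least $k$ documents. Each rank then contributes at most $\max_c w_c$ to (1), and only a page devoted to a single category attains this at every rank.

### 3.5 An Algorithm for IDEAL($k$)

A *placement* assigns documents to some of the ranks, with repetitions and empty ranks allowed. Its value is given by (2), where each document takes the rank of its first occurrence. Deleting repetitions, closing gaps, and appending unused documents cannot lower the value.

Fix $r$ and $\varepsilon\in(0,1/r)$, and define the constants

$$L=\lceil7/\varepsilon\rceil,\quad \delta=1/L,\quad B=L^3,\quad \Lambda=B^L,\quad \kappa=\lceil\log_{1+\delta}\Lambda\rceil+1,\quad h=\kappa\Lambda L.$$

For a shift $a\in\{0,\dots,L-1\}$, call rank $j$ *blocked* if $\lfloor\log_Bj\rfloor\equiv a\pmod L$. The *windows* are the maximal intervals of unblocked ranks in $\{1,\dots,k\}$. Ranks in one window differ by a factor of at most $\Lambda$. Ranks in different windows differ by a factor of more than $B$.

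The ranks of a window that share the value $\lfloor\log_{1+\delta}j\rfloor$ form a *segment*. A window has at most $\kappa$ segments.

The algorithm fills each window separately. It enumerates the arrangement of a constant number of categories, including their overlaps, and lists the other categories in blocks.

**Algorithm 1** AP-ORDER

1. For each shift $a$, run FILL($W$) on every window $W$ and take the union of the resulting placements.
2. Take the best union, delete repetitions, close gaps, and pad it to $k$ documents.

**Procedure** FILL($W$)

1. If $|W|<h$, return the best placement on $W$ by enumeration.
2. Let $b=\lfloor|W|/h\rfloor$. For each category $c$, fix a *bundle* of $b_c=\min(|R_c|,b)$ documents from $R_c$. Its *density* is $\lambda_c=w_c(b_c+1)/2$.
3. Enumerate all sets $C_0$ of at most $(r+1)h$ categories. Call $C(d)\cap C_0$ the *type* of $d$. Enumerate a count for every segment and nonempty type. For each choice:
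   - (a) Place the chosen number of documents of each type in each segment, using distinct documents throughout. Discard the choice if this is impossible.
   - (b) Write the bundles of the categories outside $C_0$ into the free ranks from the top down, in order of decreasing density, until ranks or bundles run out. Repetitions are allowed.
4. Return the best placement found.

### 3.6 Analysis of AP-ORDER

Let $\mathrm{opt}(W)$ be the largest value of a placement that uses only the ranks in $W$. The first two lemmas show that the windows are nearly independent.

**LEMMA 1.** *For some shift, $\sum_W\mathrm{opt}(W)\ge(1-4\delta)\mathrm{OPT}$.*

**LEMMA 2.** *For any shift and any placements $\sigma_W$ on its windows, their union has value at least $(1-1/B)\sum_W\mathrm{val}(\sigma_W)$.*

The factor $r$ is lost within a window.

**LEMMA 3.** *FILL($W$) returns a placement of value at least $(1/r-2\delta)\,\mathrm{opt}(W)$.*

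**THEOREM 3.** *Fix $r\ge1$ and $\varepsilon\in(0,1/r)$. On instances with fixed denominators and $|C(d)|\le r$ for all $d$, AP-ORDER runs in polynomial time and returns a page of value at least $(1/r-\varepsilon)\mathrm{OPT}$. The cutoff $k$ may be part of the input.*

**COROLLARY 1.** *IDEAL($k$) has a polynomial-time approximation scheme for single-category documents. Assuming SSEH and P ≠ NP, for every fixed $r$ the supremum of the ratios achievable in polynomial time is exactly $1/r$.*

### 3.7 Illustration of Block Order

One might hope that Theorem 2 reduces the single-category case to sorting the blocks. However, the better order of two blocks depends on what precedes them.

Let category $a$ have one document and probability $1/3$, and let $b$ have three documents and probability $2/3$. The ordering $abbb$ scores $0.7593$ and $bbba$ scores $0.7500$, so $a$ goes first.

Now add a category $z$ with one document and probability $1/2$, and halve the other two probabilities. The ordering $zabbb$ scores $0.7426$, while the ideal ordering $zbbba$ scores $0.7463$. A shift of one rank has reversed the order of $a$ and $b$.

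## 4. THE CEILING OF THE METRIC

To interpret a MAP-IA score, one needs the value OPT. For complete orderings, our results give simple bounds that do not require $r$ to be fixed.

Form the *separated instance* by replacing each document $d$ with $|C(d)|$ single-category copies, one for each of its categories. Its optimum $\mathrm{OPT}^\circ$ over complete orderings depends only on the numbers $p_c$ and $|R_c|$. Let $H_n=\sum_{j\le n}1/j$, and let $\lambda^*=\max_{S\ne\emptyset}F(S)/|S|$.

**THEOREM 4.** *For complete orderings with $Z_c=|R_c|$,*

$$\mathrm{OPT}^\circ\le\mathrm{OPT}\le r\,\mathrm{OPT}^\circ\qquad\text{and}\qquad\lambda^*\le\mathrm{OPT}\le H_n\lambda^*.$$

*The value $\mathrm{OPT}^\circ$ can be computed in $O(2^m rn)$ arithmetic operations. For fixed $\varepsilon\in(0,1)$ and unrestricted $r$, an ordering of value at least $\max\{(1-\varepsilon)\mathrm{OPT}^\circ,\lambda^*\}$ can be found in polynomial time.*

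For a query with few categories and single-category documents, this gives the exact ceiling quickly. In general it gives the ratio $\max\{(1-\varepsilon)/r,\,1/H_n\}$.

## 5. CONCLUSIONS

We asked which ordering MAP-IA prefers. For single-category documents, it always prefers to keep each category together, which argues against using it alone as a measure of diversity. With fixed denominators and at most $r$ categories per document, the approximation threshold is $1/r$, assuming SSEH and P ≠ NP.

Several questions remain. We do not know whether the single-category case can be solved exactly in polynomial time, and the exponent of our scheme is too large for practice. Theorem 3 does not cover the denominators $Z_c=n_c$ when $k<n$. Finally, Theorem 1 concerns finding an ordering, and its proof does not show that merely estimating OPT is equally hard.

## APPENDIX

## A. PROOFS FOR SECTION 3

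### A.1 Proof of Theorem 1

For a vertex set $U$ in a regular graph, let $\mu(U)$ be the fraction of vertices in $U$. Let $\mathrm{in}(U)$ be the probability that both ends of a random edge lie in $U$.

Let $\Gamma_\rho(\mu)$ be the probability that two standard Gaussians with correlation $\rho\in(0,1)$ both lie in the lower tail of measure $\mu$. This function is increasing, and $\Gamma_\rho(\mu)=o(\mu)$ as $\mu\to0$. Indeed, if the tail ends at $-t$, then considering the sum of the two Gaussians gives $\Gamma_\rho(\mu)\le e^{-t^2/(1+\rho)}$, while $\mu=e^{-t^2/2-O(\log t)}$.

We use [13, Theorem 3.5], in the form for regular graphs stated in [4, Section 2.4].

**THEOREM 5** (Raghavendra, Steurer, and Tulsiani). *Assume SSEH. For every integer $K\ge1$ and all $\theta,\gamma\in(0,1)$, it is NP-hard to distinguish the following cases for a regular graph.*

- *YES: the vertices can be partitioned into $K$ sets of equal size, each with expansion at most $\theta$.*
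- *NO: every vertex set $U$ satisfies $\mathrm{in}(U)\le\Gamma_{1-\theta/4}(\mu(U))+\gamma$.*

Suppose a polynomial-time algorithm achieves ratio $\alpha>1/r$. We use it to distinguish these cases.

**Constants.** Choose a rational $\theta\in(0,1/4)$ with $\alpha r(1-4\theta)>1+\theta$, and let $\tau=\theta/(4r^2)$. Choose a rational $\beta\in(0,\tau/6)$ with $\Gamma_{1-\theta/4}(6\beta/\tau)\le\tau\beta$, and let $\gamma=\tau\beta$. Finally, choose $K\ge2$ so large that

$$\alpha r(1-4\theta)(\ln K-2)>\Big(1+\theta+\frac rK\Big)(\ln K+1)+r\Big(1+\ln\frac1\beta\Big).\tag{4}$$

Let the graph have $N$ vertices, degree $\Delta$, and random walk matrix $A$. We may assume $N\ge1/\beta$, since smaller graphs can be decided directly. Expectations below are uniform.

**Stars.** A *star* is a vertex, its center, together with a sequence of $r$ edges at that vertex, with repetition allowed. Let $v_1,\dots,v_r$ be the other ends of these edges. The set $\Omega$ of stars has size $N\Delta^r$. In a random star each $v_i$ is uniform, and the $v_i$ are independent given the center.

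For $x:\Omega\to[0,1]$, define

$$\mu(x)=\mathbb E\,x,\qquad y_i(v)=\mathbb E[x\mid v_i=v],\qquad Q(x)=\sum_{i=1}^r\mathbb E_v\,y_i(v)^2.$$

The function $Q$ is convex, and $Q(x)\le r\mu(x)$. Call $x$ *dense* if $Q(x)>(1+\theta)\mu(x)$. We identify sets of stars with their indicators. Since the $y_i$ are nonnegative and linear in $x$, a disjoint union of dense sets is dense.

**LEMMA 4.** *In the NO case, there is no dense $x$ with $\beta\le\mu(x)\le3\beta$.*

PROOF. Write $\mu=\mu(x)$ and $Q=Q(x)$. We have $Q=\mathbb E[x\sum_iy_i(v_i)]$ and $\mathbb E\,x^2\le\mu$. By Cauchy–Schwarz and conditional independence,

$$Q^2\le\mu\Big(Q+\sum_{i\ne j}\mathbb E\big[(Ay_i)(Ay_j)\big]\Big).$$

Fix $i\ne j$ and let $z=Ay_i$. Both $z$ and $y_j$ take values in $[0,1]$ and have mean $\mu$. Let $U$ be the set of vertices at which either exceeds $\tau$. By Markov's inequality $\mu(U)\le2\mu/\tau\le6\beta/\tau$, and hence $\mathrm{in}(U)\le2\tau\beta$.

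For all vertices $u$ and $v$,

$$z(u)y_j(v)\le\mathbf 1_U(u)\mathbf 1_U(v)+\tau z(u)+\tau y_j(v).$$

Averaging over a random edge gives $\mathbb E[z\,Ay_j]\le2\tau\beta+2\tau\mu\le4\tau\mu$. Therefore $Q(Q-\mu)\le4r^2\tau\mu^2=\theta\mu^2$, which fails if $Q>(1+\theta)\mu$. □

**LEMMA 5.** *There is a polynomial-time procedure that, given $X\subseteq\Omega$ with $\mu(X)<\beta$, either fails or returns a dense set $X'\subseteq\Omega\setminus X$ with $\mu(X')\le2\beta$. In the YES case it never fails.*

PROOF. *The instance.* Let $J=\lceil1+\ln(2|\Omega|)\rceil$. For $g=1,\dots,J$, layer $g$ contains $K^g$ documents for each star in $\Omega\setminus X$, called its copies. A copy in layer $g$ belongs to the $r$ categories $(g,i,v_i)$, for $i=1,\dots,r$.

Drop empty categories, and give each category of layer $g$ the weight $w_c=2/(\Delta^rK^g)$. Up to a common factor, these weights arise from probabilities $p_c$ proportional to $w_c|R_c|$. Put $N_g=|\Omega|K^g$. The number of documents is $n\le2N_J$, which is polynomial because $r$ and $K$ are constants. Also,

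$$H_n\le1+\ln(2|\Omega|)+J\ln K\le J(\ln K+1).\tag{5}$$

For a document set $S$, let $x_g$ give the fraction of each star's copies in layer $g$ that lie in $S$, with $x_g=0$ on $X$. Then $|S|=\sum_gN_g\mu(x_g)$. Category $(g,i,v)$ has $\Delta^rK^gy_i(v)$ documents in $S$, where $y_i$ is computed from $x_g$. A category with $t$ documents in $S$ contributes $w_c(t^2+t)/2$ to $F(S)$. Summing over categories,

$$\sum_gN_gQ(x_g)\le F(S)\le\sum_gN_gQ(x_g)+\frac rK|S|.\tag{6}$$

*A good ordering exists in the YES case.* Let $V_1,\dots,V_K$ be the partition. Let $\xi_t$ be the fraction of the stars centered in $V_t$ that lie in $X$, and number the parts so that $\xi_1\le\dots\le\xi_K$. The mean of the $\xi_t$ is $\mu(X)<\theta$.

Let $Y_t$ be the set of stars outside $X$ that are centered in $V_t$. For $x=Y_t$, the expansion bound gives $\mathbb E[\mathbf 1_{V_t}y_i]\ge(1-\theta-\xi_t)/K$. Using $y^2\ge2y-1$ on $V_t$, we obtain

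$$Q(Y_t)\ge r(1-2\theta-2\xi_t)/K.$$

List the layers in increasing order, and within each layer list the copies of $Y_1,Y_2,\dots,Y_K$ in turn. The layers before $g$ have at most $2N_g/K$ documents, so the copies of $Y_t$ in layer $g$ end by rank $(t+2)N_g/K$. By (2) and (6), the pairs among these copies contribute at least $r(1-2\theta-2\xi_t)/(t+2)$.

Both $1-2\theta-2\xi_t$ and $1/(t+2)$ are nonincreasing in $t$. Chebyshev's sum inequality therefore yields

$$\mathrm{OPT}\ge Jr(1-4\theta)\sum_{t=1}^K\frac1{t+2}\ge Jr(1-4\theta)(\ln K-2).\tag{7}$$

*A good ordering reveals a dense function.* Run the supposed algorithm on the instance. For every prefix $S_j$ of its output and every layer $g$, test whether $x_g$ is dense with $\mu(x_g)\le\beta$. The procedure fails if no test succeeds.

Suppose it fails, and consider a prefix $S_j$. A layer with $\mu(x_g)\le\beta$ has $Q(x_g)\le(1+\theta)\mu(x_g)$. Any other layer has $j>\beta N_g$ and $N_gQ(x_g)\le r\min(j,N_g)$. By (6),

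$$F(S_j)\le\Big(1+\theta+\frac rK\Big)\min(j,n)+r\sum_{g:\ j>\beta N_g}\min(j,N_g).$$

We substitute this into (3), using

$$\sum_{j\ge1}\frac{\min(j,n)}{j(j+1)}=H_n,\qquad\sum_{j>\beta N_g}\frac{\min(j,N_g)}{j(j+1)}\le1+\ln\frac1\beta.$$

By (5), the output has value at most $J$ times the right side of (4). In the YES case, (4) and (7) show that this is less than $\alpha\,\mathrm{OPT}$, a contradiction.

*Rounding.* Suppose a test succeeds with function $x$. The function $\Psi=Q-(1+\theta)\mu$ is convex and is positive at $x$. While two coordinates of $x$ are fractional, vary them with their sum fixed, and move to the endpoint of the feasible interval at which $\Psi$ is larger. This makes at least one of them integral. If one fractional coordinate remains at the end, set it to whichever of 0 and 1 gives the larger $\Psi$.

By convexity $\Psi$ never decreases. Zero coordinates remain zero, and $\mu$ grows by at most $1/|\Omega|\le\beta$. The result is the required set $X'$. □

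To finish the proof of Theorem 1, start with $X=\emptyset$. While $\mu(X)<\beta$, call the procedure of Lemma 5 and add $X'$ to $X$. Answer NO if a call fails, and YES if the loop ends. Dense sets are nonempty, so there are at most $|\Omega|$ calls.

In the YES case no call fails. If the loop ends, then $X$ is dense and $\beta\le\mu(X)\le3\beta$, which Lemma 4 excludes in the NO case. We have distinguished the cases in polynomial time, so Theorem 5 gives P = NP. □

### A.2 Proof of Theorem 2

Moves within a page preserve every $n_c$, so the weights $w_c$ are constants under either convention.

Suppose the $a$-th and $(a+1)$-st documents of a category of weight $w>0$ are at ranks $y$ and $y+\ell+1$, where $\ell\ge1$. Note that $a\le y$. For $t=1,\dots,\ell$, the document at rank $y+t$ contributes $x_t/(y+t)$ to (1), for some $x_t\ge0$. The categories are disjoint, so $x_t$ is unchanged when a document of our category moves past it.

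Suppose no move increases the score. Moving the $a$-th document just below the $\ell$ intervening documents does not help, so

$$\sum_{t=1}^{\ell}\frac{x_t}{(y+t-1)(y+t)}\le\frac{wa\ell}{y(y+\ell)}.\tag{8}$$

Moving the $(a+1)$-st document just above them does not help either, so

$$\frac{w(a+1)\ell}{(y+1)(y+\ell+1)}\le\sum_{t=1}^{\ell}\frac{x_t}{(y+t)(y+t+1)}.\tag{9}$$

The $t$-th term of the sum in (9) is the $t$-th term of the sum in (8) multiplied by

$$\frac{y+t-1}{y+t+1}\le\frac{y+\ell-1}{y+\ell+1}.$$

Combining the inequalities and cancelling gives

$$\frac{a+1}{y+1}\le\frac ay\cdot\frac{y+\ell-1}{y+\ell}<\frac ay.$$

This implies $a>y$, a contradiction. □

### A.3 Proofs for AP-ORDER

We use the following consequence of (2).

> **(M)** If a placement has distinct documents of $R_c$ at ranks $j_1<\dots<j_t$, then category $c$ contributes at least $w_c\sum_{i\le t}i/j_i$.

Indeed, earlier occurrences can only increase the terms of (2), and further documents only add terms.

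PROOF OF LEMMA 1. Fix an optimal page. Call a pair *far* if its ranks differ by a factor of at least $B$. We first show that far pairs contribute at most $2\delta\,\mathrm{OPT}$.

Consider a category with ranks $\pi(1)<\pi(2)<\cdots$, and let $u_i$ count its documents at ranks at most $\pi(i)/B$. Its far pairs contribute $w_c\sum_iu_i/\pi(i)$. If $u_i\le i/L$, then $u_i/\pi(i)\le\delta i/\pi(i)$. Otherwise $i'=\lceil i/L\rceil$ satisfies $i'\le u_i$, so $\pi(i')\le\pi(i)/B$ and

$$\frac{u_i}{\pi(i)}\le\frac{i}{\pi(i)}\le\frac LB\cdot\frac{i'}{\pi(i')}.$$

Each $i'$ arises from at most $L$ values of $i$. Far pairs thus account for at most a fraction $\delta+L^2/B=2\delta$ of the category's contribution.

Each pair has a document at a blocked rank for at most two of the $L$ shifts. For some shift, such pairs therefore contribute at most $2\delta\,\mathrm{OPT}$. Every pair that is not far and avoids the blocked ranks lies within one window. Restricting the page to each window proves the lemma. □

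PROOF OF LEMMA 2. Fix a pair $e$. Let $j_1<j_2<\cdots$ be the values $\sigma_W(e)$ over the windows whose placements contain all of $e$. Since $j_{t+1}>Bj_t$, we have $1/j_1\ge(1-1/B)\sum_t1/j_t$. In the union, $e$ is complete by rank $j_1$. Multiply by $M_e$ and sum over $e$. □

PROOF OF LEMMA 3. Assume $|W|\ge h$, since otherwise FILL is exact. For $j\in W$, let $f(j)$ be the reciprocal of the last rank in the segment of $j$. Then $f$ is nonincreasing and constant on segments, and $(1-\delta)/j\le f(j)\le1/j$.

Fix an optimal placement $\sigma^*$ on $W$ without repetitions, with counts $n_c$ and ranks $\pi_c(i)$. Put $\phi_c=w_c\sum_i i\,f(\pi_c(i))$. Then $\sum_c\phi_c\ge(1-\delta)\,\mathrm{opt}(W)$.

*The choice of $C_0$.* Call $\lambda_cb_c$ the *mass* of $c$. Let $C_0$ consist of the categories with $n_c>b$, together with the $h$ categories of largest mass (all categories, if $m\le h$). Since $\sum_cn_c\le r|W|$ and $b+1>|W|/h$, we have $|C_0|\le(r+1)h$.

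Let $c\notin C_0$. The $h$ bundles of largest mass fit in $W$ together, so (M) gives $\mathrm{opt}(W)\ge h\lambda_cb_c/\max W$. Therefore

$$\frac{\lambda_cb_c}{\min W}\le\frac\Lambda h\,\mathrm{opt}(W)=\frac\delta\kappa\,\mathrm{opt}(W).\tag{10}$$

*The value of the bundles.* Form a nonincreasing sequence $\lambda_{(1)},\lambda_{(2)},\dots$ with $b_c$ copies of $\lambda_c$ for each $c\notin C_0$, followed by zeros. For $P=\{j_1<j_2<\cdots\}\subseteq W$, let

$$T(P)=\sum_u\lambda_{(u)}f(j_u).$$

Suppose step 3(b) writes the bundles into $P$. By (M), a bundle that lies wholly within one segment earns at least its share of $T(P)$. In each segment, at most one bundle starts without finishing there, and (10) bounds its share. The categories outside $C_0$ therefore contribute at least

$$T(P)-\delta\,\mathrm{opt}(W).\tag{11}$$

*An upper bound on the optimum.* For $c\notin C_0$ we have $n_c\le b_c$. Since $i$ increases and $f(\pi_c(i))$ does not, Chebyshev's sum inequality gives

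$$\phi_c\le w_c\frac{n_c+1}{2}\sum_if(\pi_c(i))\le\lambda_c\sum_if(\pi_c(i)).$$

Call $(j,c)$ an *incidence* if $c\notin C_0$ and $\sigma^*$ has a document of $R_c$ at rank $j$. Then $\sum_{c\notin C_0}\phi_c$ is at most the sum of $\lambda_cf(j)$ over all incidences.

Let $P^*$ be the set of ranks in $W$ at which $\sigma^*$ has no document of nonempty type. A rank in $P^*$ has at most $r$ incidences, and any other rank has at most $r-1$. We can thus split the incidences into $r$ classes, each using a rank at most once, so that the last class uses only ranks in $P^*$.

Each class uses category $c$ at most $b_c$ times. By the rearrangement inequality, the last class sums to at most $T(P^*)$ and each other class to at most $T(W)$. Hence

$$(1-\delta)\,\mathrm{opt}(W)\le\Big(\sum_{c\in C_0}\phi_c+T(P^*)\Big)+(r-1)\,T(W).\tag{12}$$

*Two candidates.* FILL tries $C_0$ with the counts of $\sigma^*$. Step 3(a) then gives each $c\in C_0$ as many documents in each segment as $\sigma^*$ does, so $c$ contributes at least $\phi_c$ by (M). Each segment has as many free ranks as it has ranks in $P^*$. By (11), this candidate has value at least

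$$\sum_{c\in C_0}\phi_c+T(P^*)-\delta\,\mathrm{opt}(W).$$

FILL also tries $C_0$ with all counts zero, which yields at least $T(W)-\delta\,\mathrm{opt}(W)$. Average the two bounds with weights $1/r$ and $1-1/r$. By (12), the better candidate has value at least $((1-\delta)/r-\delta)\,\mathrm{opt}(W)\ge(1/r-2\delta)\,\mathrm{opt}(W)$. □

PROOF OF THEOREM 3. By Lemmas 1–3, the ratio is at least

$$(1-4\delta)(1-\delta^3)(1/r-2\delta)\ge1/r-7\delta\ge1/r-\varepsilon.$$

The union uses only ranks up to $k$, so the output is a page. There are $L$ shifts and at most $k$ windows per shift. FILL examines at most $(n+1)^h$ placements in step 1, or at most $(m+1)^{(r+1)h}(n+1)^{\kappa2^{(r+1)h}}$ choices in step 3. These bounds are polynomial for fixed $r$ and $\varepsilon$. □

Corollary 1 follows from Theorems 1 and 3.

## B. PROOF FOR SECTION 4

PROOF OF THEOREM 4. In an ideal ordering, replace each document by its copies. Every rank grows by a factor of at most $r$, so $\mathrm{OPT}^\circ\ge\mathrm{OPT}/r$.

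Conversely, take an ordering of the separated instance and replace each copy by its original. By (M), the resulting placement has at least the same value, and it can be turned into a complete ordering of $D$ without loss. Thus $\mathrm{OPT}\ge\mathrm{OPT}^\circ$. Applying Theorem 3 with $r=1$ to the separated instance gives, in the same way, an ordering of value at least $(1-\varepsilon)\mathrm{OPT}^\circ$.

By Theorem 2, an ideal ordering of the separated instance is a sequence of whole categories. For a set $I$ of categories, let $s(I)=\sum_{c\in I}|R_c|$, and let $G(I)$ be their largest total contribution when they are listed first, in blocks. Then $G(\emptyset)=0$ and

$$G(I)=\max_{c\in I}\Big\{G(I\setminus\{c\})+w_c\sum_{i=1}^{|R_c|}\frac{i}{s(I\setminus\{c\})+i}\Big\}.$$

Each of the $2^m$ entries takes $O(rn)$ operations, and the entry for the full set of categories is $\mathrm{OPT}^\circ$.

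Finally, every ordering has $F(S_j)\le\lambda^*\min(j,n)$, so (3) gives $\mathrm{OPT}\le H_n\lambda^*$. If $S$ attains $\lambda^*$, then by (2) any ordering that begins with $S$ has value at least $F(S)/|S|=\lambda^*$. Finding $S$ is the maximum density subgraph problem with nonnegative edge and vertex weights, which is solvable in polynomial time by minimum cuts [9]. □
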